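# Rounds Buy Width in Random Feature Ensembles: Optimal Scaling Laws and a Threshold at Capacity Exponent Two

Claude

*Autonomous unpublished manuscript*

## Abstract

An average of $K$ independently trained random feature models of width $N$ has a worse scaling law than one model of width $M=KN$. We ask whether the loss can be recovered by training the members in $T$ rounds, each member being fitted to a linear combination of the labels and of earlier members. For Gaussian features with capacity exponent $\alpha$ and source exponent $r$, we prove that the smallest risk over all prescribed training schedules is, up to logarithmic factors in risk and rounds,
$$W^{-2\alpha r}+\frac{W^{1-\alpha}}{M},\qquad W=N\min\{K,\;T^{2/\alpha}\}.$$
An ensemble can therefore match the scaling law of the single large model if and only if $\alpha\le2$. In that case $K^{\alpha/2}$ rounds are necessary and sufficient. The optimum is attained by boosting with a damped fractional momentum, while ordinary boosting misses it for every $\alpha$. The lower bound covers unequal widths, unequal ridges and arbitrary signed weights. For wide members, the threshold also holds when the weights are fitted to the realized features. All bounds concern the actual finite-size risk, and for $r\le1/2$ the construction extends to finite noisy datasets.

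## 1. Introduction

Ensembles are attractive because no large model ever has to be fitted. Each member is a small problem, and many members can be trained at once. The question is how much accuracy this convenience costs.

Random-feature ridge regression (RFRR; Rahimi & Recht, 2007) makes the question precise. Using deterministic equivalents, Ruben et al. (2025) showed that dividing $M$ features among $K$ averaged models never lowers the ridge-optimized risk. In the width-bottlenecked regime they found that the bias is set by the member width $N$, however many members are added. On hard tasks, including the CIFAR-10 and MNIST tasks they measured, the ensemble therefore scales like one of its members. They asked when ensembles can come close to the single large model, and left open the case of members that perform different sub-tasks.

The usual way to give members different sub-tasks is boosting, in which later members are fitted to what earlier ones missed (Friedman, 2001; Bühlmann & Yu, 2003). Every individual fit stays small, but training now takes several rounds. There are then three resources: the width $N$, the ensemble size $K$ and the number of rounds $T$.

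In this work we determine the optimal trade-off among the three. It is governed by the *effective width*
$$W=N\min\{K,\;T^{2/\alpha}\}.\tag{1}$$
We construct a $T$-round ensemble that imitates an average of models of width $W$ with the same total size (Theorem 3.1). We prove that no schedule does better (Theorems 4.1 and 4.2). Together these give the optimal scaling law (Theorem 5.1) and a necessary and sufficient condition for near-optimality (Corollary 5.2). We then treat finite data (Theorem 5.3). Section 6 discusses earlier work, in particular the corner gradient descent of Yarotsky (2025), from which we take the idea of fractional momentum.

## 2. Preliminaries

### 2.1 Random Features and the Task Eigenstructure

We identify a function with its coefficients in the eigenbasis of the limiting kernel. The kernel is then $\Sigma=\operatorname{diag}(\eta_j)$, the target is a vector $f\in\ell^2$, and the test error is squared Euclidean distance.

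**Gaussian features.** We work in the Gaussian model of Simon et al. (2023) and Ruben et al. (2025), where features are independent draws from $\mathcal N(0,\Sigma)$. Member $k$ stores its $N_k$ features as the rows of $\Psi_k=Z_k\Sigma^{1/2}$, where $Z_k$ has independent standard Gaussian entries.

**Members.** Until Section 5.2 the sample size is infinite, so that width is the bottleneck. A member with ridge $\lambda_k\ge0$ that is fitted to a function $u$ minimizes $\|u-\Psi_k^\top v\|^2+N_k\lambda_k\|v\|^2$ over $v$. It returns $S_ku$, where
$$S_k=\Psi_k^\top(\Psi_k\Psi_k^\top+N_k\lambda_k)^{-1}\Psi_k .$$

**Source and capacity.** Unless stated otherwise,
$$\eta_j=j^{-\alpha},\qquad f_j^2\asymp j^{-1-2\alpha r},\qquad \alpha>1,\ r>0.\tag{2}$$

### 2.2 Ensembles Trained in Rounds

A *$(K,N,T)$ ensemble*, with $T\le K$, has at most $K$ members with independent features and widths $N_k\le N$. Member $k$ is trained in round $t_k$, and there are at most $T$ rounds. The member's input $u_k$, its output $g_k$ and the final predictor $F$ are
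$$u_k=c_{k0}f+\sum_{l:\,t_l<t_k}c_{kl}\,g_l,\qquad g_k=S_ku_k,\qquad F=\sum_kw_kg_k.\tag{3}$$
This includes averaging, boosting with shrinkage or momentum, and distillation from earlier members.

The widths, rounds, ridges and real coefficients form the *schedule*. A schedule is *prescribed* if it does not depend on the realized features. It may depend arbitrarily on $\Sigma$ and $f$, as the optimal ridge does in Ruben et al. (2025). The risk is $E_g=\mathbb E\|F-f\|^2$, and $E_g^\star(K,N,T)$ denotes its infimum over prescribed schedules.

Throughout, $M=KN$ is sufficiently large and $L=\log M$. The constants $c,C$ and those in $\lesssim,\asymp$ may depend on the task exponents, on the constants in the hypotheses, and on a fixed exponent $A$. They never depend on $K$, $N$ or $T$.

## 3. Rounds Buy Width in Random Feature Ensembles

Fix a width $V$ to be imitated and an accuracy exponent $A>0$. Set
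$$\lambda=N^{-\alpha},\quad \mu=V^{-\alpha},\quad \Lambda=\lambda/\mu,\quad \theta=2-1/L,\quad \rho=M^{-(A+2\alpha+4)/T},\quad \varepsilon=1-\rho .$$
Define real weights $h_s$ and $w_s$ by
$$h(z)=\sum_{s\ge1}h_sz^s=(\Lambda-1)\,z\Big(\frac{\varepsilon}{1-\rho z}\Big)^{\theta},\qquad w(z)=\sum_{s\ge0}w_sz^s=\Big(\frac{\varepsilon}{1-\rho z}\Big)^{3}.$$
In each round $t=0,\dots,T-1$, fit $\lfloor K/T\rfloor$ new members of width $N$ and ridge $\lambda$ to the same input $u_t$. Let $g_t$ be the average of their outputs. The *momentum ensemble* is
$$u_t=f-\sum_{s<t}h_{t-s}\,g_s,\qquad F=\Lambda\sum_{t<T}w_{T-1-t}\,g_t.\tag{4}$$

**Theorem 3.1** (Narrow members imitate wide ones). *Let $0<\eta_j\le C_0j^{-\alpha}$, with finitely or infinitely many modes, and let $f\in\ell^2$ be arbitrary. Suppose $2N\le V\le W/L^6$. There are numbers $\nu_j\asymp\eta_j/\lambda$, depending only on $\Sigma$ and $N$, such that*
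$$\Big\|\mathbb EF-\operatorname{diag}\Big(\frac{\Lambda\nu_j}{1+\Lambda\nu_j}\Big)f\Big\|^2\lesssim M^{-A}\|f\|^2,$$
$$\mathbb E\|F-\mathbb EF\|^2\lesssim L^3\,\frac VM\,J_\mu(f)+M^{-A}\|f\|^2,\qquad J_\mu(f)=\sum_j\frac{\mu\eta_jf_j^2}{(\eta_j+\mu)^2}.$$

The proof is in Appendix B.

**Remark 3.2.** Since $\Lambda\nu_j\asymp\eta_j/\mu$, the mean is a ridge filter at level $\mu$, which is the implicit ridge of a model of width $V$. The quantity $J_\mu(f)$ is the scale of that model's variance. So (4) behaves like an average of $M/V$ models of width $V$.

**Remark 3.3.** The exponent $\theta=1$ corresponds to ordinary boosting and $\theta=2$ to heavy-ball momentum. At $\theta=2$, noise excites weakly damped oscillations. Lowering $\theta$ by $1/L$ damps them and retains the quadratic speed-up.

## 4. No Free Lunch From Any Training Schedule

**Theorem 4.1** (Limit of prescribed schedules). *Under (2), for all $N\ge1$ and $1\le T\le K$,*
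$$E_g^\star(K,N,T)\ge L^{-C}\Big(W^{-2\alpha r}+\frac{W^{1-\alpha}}M\Big).$$

The proof is in Appendix C. No bound on the coefficients is assumed.

A polynomial degree argument alone does not give this result. On a discrete power-law spectrum, a polynomial of degree $T$ can put its roots on the leading eigenvalues and resolve about $T^{1+2/\alpha}$ modes (Velikanov & Yarotsky, 2024). We show that the randomness of the members prevents this. An accurate ensemble must tolerate small complex perturbations of each eigenvalue, and that tolerance restores the factor $T^{2/\alpha}$.

Some restriction on fitting the coefficients is unavoidable. With $N=1$ and least-squares weights $w_k$, the ensemble *is* the single large model. When members are wide, however, fitted coefficients do not increase the effective width.

**Theorem 4.2** (Limit of fitted schedules). *Assume (2) and $KT^4\le N$, and fix the widths and rounds. Let $\lambda_k$, $c_{k0}$ and $c_{kl}$ be measurable functions of the features of members from rounds before $t_k$. Let the $w_k$ be measurable functions of all features. If all coefficients $c_{k0},c_{kl},w_k$ are at most $M^A$ in absolute value, then $E_g\ge L^{-C}W^{-2\alpha r}$.*

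The proof is in Appendix D. The theorem covers line search, stacking and fully corrective reweighting, provided the resulting coefficients are polynomially bounded.

## 5. Near-Optimality Conditions for Sequential Ensembles

### 5.1 Optimal Scaling Laws

**Theorem 5.1** (Optimal risk). *Under (2), for all $N\ge1$ and $L^{8\alpha}\le T\le K$,*
$$L^{-C}\le\frac{E_g^\star(K,N,T)}{W^{-2\alpha r}+W^{1-\alpha}/M}\le L^{C}.$$

The proof is in Appendix E.1. Now let $N\sim M^\ell$ and $T\sim M^\tau$, with $0\le\ell<1$ and $0<\tau\le1-\ell$. Then $E_g^\star=M^{-s+o(1)}$, where
$$s=\min\{2\alpha r\,\ell_{\rm eff},\ 1+(\alpha-1)\ell_{\rm eff}\},\qquad \ell_{\rm eff}=\min\{1,\ \ell+2\tau/\alpha\}.\tag{5}$$
For $r\le1$, this is the scaling law of Ruben et al. (2025) with their growth exponent $\ell$ replaced by $\ell_{\rm eff}$.

A single model of width $M$ has exponent $\alpha\min\{2r,1\}$, by Theorem 4.1 and Lemma B.1. The exponent (5) equals this value exactly when $\ell_{\rm eff}=1$. This gives the following.

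**Corollary 5.2** (Threshold at $\alpha=2$). *Fix $r>0$ and $\ell<1$.*

1. *If $\alpha\le2$, an ensemble of $K$ members can attain the exponent of the single model. The smallest number of rounds that allows this is $K^{\alpha/2+o(1)}$.*
2. *If $\alpha>2$, no prescribed schedule attains that exponent, even with one member per round.*

For $r\le1/2$ and $\ell\ge5/6$, Theorem 4.2 gives the same conclusions for fitted schedules.

Ordinary boosting, with steps in $[0,1]$, reaches only width $NT^{1/\alpha}$ up to logarithms. Indeed, by Lemma C.1 each round removes on average at most a fraction $L^C(N/j)^\alpha$ of the residual in a mode $j>N\lceil L^3\rceil$. Since $\alpha>1$, it never matches the single model.

Ruben et al. (2025) estimate $\alpha\approx1.33$ for binarized CIFAR-10 and $\alpha\approx1.46$ for binarized MNIST. Both values lie below the threshold. At these exponents the Gaussian model requires about $K^{0.67}$ and $K^{0.73}$ rounds.

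### 5.2 Finite Noisy Datasets

Suppose that all members share $P$ training points, and that the eigenfunction values at those points are independent standard Gaussians. Labels carry independent centered noise of fixed variance $\sigma^2$. We run (4) on the training set, with the labels in place of $f$ and mean squared training error in place of squared distance.

**Theorem 5.3** (Finite data). *Assume (2) with $r\le1/2$, take $A=\alpha$, and let $2N\le V\le\min\{W/L^6,P\}$. There is an event $\mathcal E$, determined by the training inputs and of probability at least $1-Ce^{-cP}$, such that*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|F-f\|^2\big]\lesssim L^4\Big(V^{-2\alpha r}+\sigma^2\frac VP\Big).$$

The proof is in Appendix E.2. Taking $V=P^{1/(1+2\alpha r)}$ gives the usual minimax rate $P^{-2\alpha r/(1+2\alpha r)}$, up to logarithms. For $\alpha\le2$ this needs only $V\log^CV$ features in total, even if every member has a single feature.

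## 6. Discussion

The closest work on the constructive side is Yarotsky (2025). It introduced fractional memory for stochastic gradient descent and analyzed its noise through Parseval's identity. In that paper's notation, corner algorithms improve the loss exponent $\zeta$ by any factor below $\min\{2,\nu,2/(\zeta+1/\nu)\}$, where $\nu$ is the capacity exponent. The constraint $\min\{2,\nu\}$ is the counterpart of (1). Here, damping and averaging remove the dependence on the target and yield the variance of a wide ensemble. The optimality result there is within the family of corner algorithms, whereas Theorem 4.1 covers every prescribed schedule.

A ridgeless member performs one sketch-and-project step. The Nesterov-accelerated analysis of Dereziński et al. (2024), applied to the spectrum (2) truncated at $V$ modes, corresponds to about $(V/N)^{(\alpha+1)/2}$ rounds. With one member per round, (4) needs $(V/N)^{\max\{1,\alpha/2\}}$, up to logarithms.

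Momentum boosting appears in Lu et al. (2020). Tiomoko (2026) analyzes boosting with randomized learners in the proportional regime, and Wu et al. (2026) derive scaling laws for two-stage teacher–student RFRR. Karbasi & Larsen (2023) and Lyu et al. (2024) prove round lower bounds for classification with adversarial weak learners. None of these determines the trade-off (1).

Our lower bounds combine several known devices. The change of measure is of Chapman–Robbins (1951) type. Replacing eigenvalues by tiny neighborhoods comes from the study of finite-precision Krylov methods (Greenbaum, 1989; Musco et al., 2018). Theorem 4.2 uses Gaussian conditioning (Bolthausen, 2014), in the spirit of the block Krylov reduction of Chewi et al. (2023).

The results have limitations. Features are Gaussian, and the lower bounds use the exact spectrum (2). Each member is fitted once, and members are combined with input-independent weights, so routed mixtures of experts are not covered. For fitted schedules we bound only the term $W^{-2\alpha r}$, and only when $KT^4\le N$. The logarithmic factors are not optimized, and we report no experiments.

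## 7. Conclusion

The scaling-law penalty of random feature ensembles can be repaid with sequential training, at the exact rate given by (1). When the spectrum decays no faster than $j^{-2}$, an ensemble of $K$ small fits arranged in $K^{\alpha/2}$ rounds matches one large fit. When it decays faster, a polynomial gap remains under every prescribed schedule.

## Appendix A. Standard Inequalities

Let $Z$ be a standard Gaussian matrix with $N$ rows and columns $z_i$. We use the following facts (Vershynin, 2018; Halko et al., 2011, §10).

- **(G1)** With probability at least $1-e^{-s^2/2}$, $\|Z\Sigma^{1/2}\|\le\sqrt{\operatorname{tr}\Sigma}+\|\Sigma\|^{1/2}(\sqrt N+s)$.
- **(G2)** A standard Gaussian $n\times m$ matrix with $n\ge m$ has smallest singular value at least $\sqrt n-\sqrt m-s$, with probability at least $1-e^{-s^2/2}$. If $n\ge m+4$ and $s\ge1$, its pseudoinverse has norm at most $se\sqrt n/(n-m+1)$, with probability at least $1-s^{-(n-m+1)}$.
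- **(G3)** For any index set $\mathcal I$, with probability at least $1-2e^{-s}$,
$$\Big\|\sum_{i\in\mathcal I}\eta_i(z_iz_i^\top-I)\Big\|\lesssim\sqrt{(N+s)\textstyle\sum_{\mathcal I}\eta_i^2}+(N+s)\max_{\mathcal I}\eta_i.$$
This is Bernstein's inequality applied on a net of the sphere.

Let $p$ be a real polynomial of degree at most $m$, with $\max|p|=H$ on an interval of length $l$. Markov's inequality gives $|p'|\le2m^2H/l$ on the interval (Borwein & Erdélyi, 1995). It has two consequences.

- **(M1)** $|p|\ge H/2$ on a subinterval of length $l/(4m^2)$.
- **(M2)** $|p(x)-p(x')|\le H(e^{2m^2|x-x'|/l}-1)$ for $x'$ in the interval and complex $x$. This follows by iterating the inequality in the Taylor series.

We also use Chebyshev's bound $|p(y)|\le(2|y|)^m\max_{[-1,1]}|p|$ for real $|y|\ge1$.

Finally, let $G=\Psi\Psi^\top+N\lambda$ for a member of width $N$ and ridge $\lambda$, and let $G_{-j}=G-\eta_jz_jz_j^\top$. The Sherman–Morrison formula gives
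$$S_{jj}=\eta_jz_j^\top G^{-1}z_j=\frac{\eta_jz_j^\top G_{-j}^{-1}z_j}{1+\eta_jz_j^\top G_{-j}^{-1}z_j}.\tag{A.1}$$
Changing the sign of $z_j$ fixes $S_{jj}$ and changes the sign of $S_{ji}$ for $i\ne j$. In particular $\mathbb ES=\operatorname{diag}(b_j)$ is diagonal.

## Appendix B. Proof of Theorem 3.1

### B.1 Moments of One Member

**Lemma B.1.** *Let $\eta_j\le C_0j^{-\alpha}$ and $\lambda=N^{-\alpha}$. Put $d_j=\lambda\eta_j/(\eta_j+\lambda)^2$ and $D=\operatorname{diag}(d_j)$. Then*
$$b_j\asymp\frac{\eta_j}{\eta_j+\lambda},\qquad 1-b_j\asymp\frac{\lambda}{\eta_j+\lambda},\qquad \operatorname{Var}(Su)_j\lesssim\frac{d_j\langle u,Du\rangle}{N}.$$

*Proof.* Write $\hat H=\Psi^\top\Psi/N$ and $R=(\hat H+\lambda)^{-1}$, so that $S=I-\lambda R$. Let $\Gamma=\|(\Sigma+\lambda)^{1/2}R(\Sigma+\lambda)^{1/2}\|$.

Split a vector $v=v_1+v_2$ at coordinate $\lfloor N/16\rfloor$. By (G1) and (G2), with probability $1-Ce^{-cN}$, every $v$ satisfies $\|\hat H^{1/2}v_1\|\ge\frac12\|\Sigma^{1/2}v_1\|$ and $\|\hat H^{1/2}v_2\|\lesssim\sqrt\lambda\|v_2\|$. The triangle inequality then gives
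$$\Sigma+\lambda\preceq C(\hat H+\lambda).\tag{B.1}$$
Also $\Gamma\le1+C_0N^\alpha$ always. Hence every fixed moment of $\Gamma$ is bounded. The same holds when one feature is deleted from $\hat H$.

Jensen's inequality gives $\mathbb ER\succeq(\Sigma+\lambda)^{-1}$, and the definition of $\Gamma$ gives $R\preceq\Gamma(\Sigma+\lambda)^{-1}$. These prove the bounds on $1-b_j$ and the upper bound on $b_j$.

By (G1) and the min–max principle, with probability at least $1/2$ the matrix $G_{-j}$ has at least $15N/16$ eigenvalues below $CN\lambda$. It is independent of $z_j$, so $z_j^\top G_{-j}^{-1}z_j\ge c/\lambda$ with probability at least $c$. Now (A.1) gives the lower bound on $b_j$.

For the variance, delete one feature $\psi$, and write $\hat H_-$, $R_-$, $\Gamma_-$ for the resulting quantities. The deletion changes $S$ by $\lambda R_-\psi\psi^\top R_-/(N+\psi^\top R_-\psi)$. The Efron–Stein inequality and the Gaussian fourth moment give
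$$\operatorname{Var}\langle v,Su\rangle\le\frac3N\,\mathbb E[X(v)X(u)],\qquad X(v)=\lambda\|\Sigma^{1/2}R_-v\|^2 .$$
It remains to show $(\mathbb EX(v)^2)^{1/2}\lesssim\langle v,Dv\rangle$. We may treat two parts of $v$ separately.

If $v$ is supported where $\eta_j\ge\lambda$, then
$$X(v)\le\Gamma_-^2\lambda\langle v,(\Sigma+\lambda)^{-1}v\rangle\le2\Gamma_-^2\langle v,Dv\rangle.$$
If $v$ is supported where $\eta_j<\lambda$, use $\lambda R_-v=v-R_-\hat H_-v$ to obtain
$$\sqrt{\lambda X(v)}\le\|\Sigma^{1/2}v\|+\Gamma_-^{1/2}\|\hat H_-^{1/2}v\|.$$
Here $\|\hat H_-^{1/2}v\|^2$ is distributed as $\langle v,\Sigma v\rangle\chi^2_{N-1}/N$, and $\langle v,\Sigma v\rangle\le4\lambda\langle v,Dv\rangle$. Hölder's inequality finishes the proof. ∎

### B.2 Stability of the Recursion

**Lemma B.2.** *Let $1\le\theta<2$, $0\le a\le1$, $|z|<1$ and $x=az(1-z)^{-\theta}$. Then $|1+x|\ge(2-\theta)(1+|x|)/6$.*

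*Proof.* If $\operatorname{Re}z\le0$, then $|x|\le|z|/\sqrt{1+|z|^2}\le2^{-1/2}$, and the claim follows. Otherwise we may assume by symmetry that $\varphi=\arg z\in[0,\pi/2]$. In the triangle with vertices $0,1,z$, the angle at $1$ is at most $(\pi-\varphi)/2$. Therefore
$$0\le\arg x\le\varphi+\theta(\pi-\varphi)/2\le\pi-(2-\theta)\pi/4 .$$
Conclude with $|1+x|\ge(1+|x|)\cos(\frac12\arg x)$. ∎

The hypothesis on $V$ implies $\Lambda\ge2$ and $T\ge L^{3\alpha}$. Thus $\varepsilon\asymp L/T$ and $\varepsilon^\theta\asymp\varepsilon^2$. We have $h(z)=\gamma\rho z(1-\rho z)^{-\theta}$, where
$$\gamma\asymp\Lambda\varepsilon^2\lesssim L^2\big(V/(NT^{2/\alpha})\big)^\alpha\le L^{2-6\alpha}.\tag{B.2}$$
So $\gamma\le1$, and Lemma B.2 gives
$$|1+b_jh(z)|\ge\frac{1+b_j|h(z)|}{6L},\qquad|z|<1/\rho.\tag{B.3}$$
We will integrate over the circle $z=\rho^{-1/2}e^{i\varphi}$, $|\varphi|\le\pi$. On this circle, with $\chi=\varepsilon/(\varepsilon+|\varphi|)$,
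$$|h(z)|\asymp\Lambda\chi^2,\qquad|w(z)|\asymp\chi^3.$$

### B.3 Mean and Variance

Let $n_0=N\lfloor K/T\rfloor$ be the number of features per round. Then $n_0\ge N$ and $\varepsilon/n_0\lesssim L/M$.

Write $g_t=\operatorname{diag}(b_j)u_t+\xi_t$ and $e_t=\mathbb E\langle u_t,Du_t\rangle$. The $\xi_t$ are martingale differences, and Lemma B.1 gives $\mathbb E\xi_{t,j}^2\le Cd_je_t/n_0$. In generating functions of time, coordinate $j$ of (4) becomes
$$u_j(z)=\frac{f_j/(1-z)-h(z)\xi_j(z)}{1+b_jh(z)},\qquad g_j(z)=\frac{b_jf_j/(1-z)+\xi_j(z)}{1+b_jh(z)}.$$

**Mean.** Move the contour in Cauchy's formula to $|z|=\rho^{-1/2}$. By (B.3), the only pole crossed is $z=1$. Since $L/\varepsilon\lesssim M$,
$$\mathbb Eu_{t,j}=\frac{f_j}{1+b_jh(1)}+O(M\rho^{t/2}|f_j|),\qquad \mathbb EF_j=\frac{\Lambda b_jf_j}{1+b_jh(1)}+O(\Lambda M\rho^{T/2}|f_j|).$$
We have $h(1)=\Lambda-1$ and $\Lambda\le M^\alpha$. The first claim of the theorem follows with $\nu_j=b_j/(1-b_j)$.

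Lemma B.1 also gives $1+b_jh(1)\gtrsim(\lambda+\Lambda\eta_j)/(\lambda+\eta_j)$, so
$$\frac{d_j}{(1+b_jh(1))^2}\lesssim\frac1\Lambda\,\frac{\mu\eta_j}{(\eta_j+\mu)^2}.\tag{B.4}$$

**Feedback of noise.** Write $[z^s]$ for a Taylor coefficient. Orthogonality of the $\xi_t$ gives
$$e_t\le\langle\mathbb Eu_t,D\,\mathbb Eu_t\rangle+\sum_{s<t}U_{t-s}e_s,\qquad U_s=\frac C{n_0}\sum_jd_j^2\Big([z^s]\frac h{1+b_jh}\Big)^2.$$
We have $d_j\lesssim b_j\lesssim(N/j)^\alpha$, and $\sum_j\min\{1,(x/j)^{2\alpha}\}\lesssim x$ for every $x>0$. Parseval's identity and (B.3) therefore give
$$\sum_sU_s\rho^{-s}\lesssim\frac{L^2}{n_0}\int\sum_j\min\{1,b_j|h|\}^2\,d\varphi\lesssim\frac{L^2V}{n_0}\int\chi^{2/\alpha}d\varphi\lesssim\frac{L^3V}{n_0}(\varepsilon+\varepsilon^{2/\alpha}).$$
The right side is at most $CL^4V/M+CL^5V/(NT^{2/\alpha})\lesssim1/L$, and hence at most $1/2$. Induction on $t$, using (B.4), now yields
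$$e_t\lesssim J_\mu(f)/\Lambda+M^2\rho^t\|f\|^2.\tag{B.5}$$

**Variance of the output.** In the same way,
$$\mathbb E\|F-\mathbb EF\|^2\le\sum_{t<T}U'_{T-1-t}e_t,\qquad U'_s=\frac{C\Lambda^2}{n_0}\sum_jd_j\Big([z^s]\frac w{1+b_jh}\Big)^2.$$
On the circle, (B.3) gives $|1+b_jh(z)|\gtrsim\chi^2(1+b_jh(1))/L$. We also have $\int\chi^2d\varphi\lesssim\varepsilon$ and $\sum_j\mu\eta_j/(\eta_j+\mu)^2\lesssim V$. Parseval's identity and (B.4) thus give
$$\sum_sU'_s\rho^{-s}\lesssim L^3\Lambda V/M.$$
Combining this with (B.5) and $\rho^T=M^{-A-2\alpha-4}$ proves the second claim. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 A Polynomial Description of Each Member

**Lemma C.1.** *Fix $A>0$, and let $n=N\lceil L^3\rceil$ and $m=\lceil L\rceil$. Consider a member of any width $N'\le N$ and any ridge $\lambda\ge0$. There is a real polynomial $p$ of degree at most $m$, with $p(0)=0$, such that for all $j>n$ and complex $x$,*
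$$|x-\eta_j|\le M^{-A-1}\eta_j\quad\Longrightarrow\quad|p(x)-b_j|\le M^{-A}b_j .$$
*Moreover, for $j>n$ we have $b_j\lesssim(N/n)(n/j)^\alpha$, so that $b_j\le1/2$, and $\operatorname{Var}S_{jj}\ge b_j^2/(8N')$.*

*Proof.* Put $\zeta=\sum_{i>n}\eta_i\asymp n\eta_n$. Decompose $G=G_0+Y$, where
$$G_0=\sum_{i\le n}\eta_iz_iz_i^\top+N'\lambda+\zeta,\qquad Y=\sum_{i>n}\eta_i(z_iz_i^\top-I).$$
Let $\Xi=\|Y\|/\zeta$ and $\Upsilon=\max\{1,\zeta/\lambda_{\min}(Y+\zeta)\}$. Then
$$G_0/\Upsilon\preceq G\preceq(1+\Xi)G_0.$$
By (G3), $(\mathbb E\Xi^{2m})^{1/2m}\lesssim1/L$. By (G2), applied to the columns $n<i\le2n$, $\mathbb E\Upsilon^4\lesssim1$.

The matrix $G_0$ is independent of the columns $i>n$. By rotation invariance, $\mathbb EG_0^{-1}=(a/N')I$ for some $a>0$. It follows from (A.1) that $b_j\asymp a\eta_j$ for $j>n$. Since $\sum_jb_j=\mathbb E\operatorname{tr}S\le N$, we get $a\lesssim N/\zeta$, which is the stated bound on $b_j$.

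Replace $G^{-1}$ in (A.1) by $\sum_{i<m}G_0^{-1}(-YG_0^{-1})^i$. This changes $b_j/\eta_j$ by at most
$$a\,\mathbb E\big[\Xi^m\Upsilon\|z_j\|^2/N'\big]\lesssim a(C/L)^m\le aM^{-A-1}.$$
Evaluate the truncated expression by Wick's formula in the columns $i>n$. Each pairing contributes a power of $\eta_j$ of degree below $m$, multiplied by power sums $\sum_{i>n}\eta_i^l$ and a factor independent of $j$. So the truncated expression equals $p_0(\eta_j)$ for one polynomial $p_0$ of degree below $m$, the same for all $j>n$.

Every point of $[0,\eta_{n+1}]$ is within $C\eta_{n+1}/n$ of some $\eta_j$ with $j>n$. Since $m^2/n\to0$, Markov's inequality gives $|p_0|\lesssim a$ on this interval. By (M2), the polynomial $p(x)=xp_0(x)$ has the required property.

Finally, Gaussian integration by parts in (A.1) gives
$$\operatorname{Cov}(S_{jj},\|z_j\|^2)=2\,\mathbb E[S_{jj}(1-S_{jj})].$$
Put $v=\operatorname{Var}S_{jj}$. Cauchy–Schwarz gives $v\ge2(b_j-b_j^2-v)^2/N'$. Either $v\ge b_j/4$, or $b_j-b_j^2-v\ge b_j/4$. In both cases $v\ge b_j^2/(8N')$. ∎

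### C.2 Polynomials That Are Bounded Near the Spectrum

**Lemma C.2.** *Fix $A>0$, and let $L^3\le n\le M^2$ and $2\le\Delta\le M^2$ be integers. Let $q$ be a real polynomial of degree at most $\Delta$ with $q(0)=1$. Suppose that $|q|\le M^A$ on each complex disc*
$$|x-\eta_j|\le M^{-A}\eta_j,\qquad n<j\le n^3\Delta^2.$$
*Put $W_0=n\Delta^{2/\alpha}$. Then $|q(\eta_j)|\ge1/4$ for at least $cW_0/L^2$ indices $j\in[W_0,CL^2W_0]$.*

*Proof.* Let $Q(y)=q(\eta_ny^2)$ and $\omega(y)=1/\Delta+\log(1+|y|)$. Let $\kappa$ be the smallest number at least $10\Delta$ such that
$$\log|Q(y)|\le AL+\kappa\,\omega(y)\qquad\text{for all real }y.$$
If $X$ is a standard Cauchy variable, then $\log|Q(s+it)|\le\mathbb E\log|Q(s+|t|X)|$, as one checks on each linear factor. Also $\omega(y+y')\le\omega(y)+\log(1+|y'|)$. Hence, for real $y$ and $|z-y|\le\delta\le1$,
$$\log|Q(z)|\le AL+\kappa\big(\omega(y)+C\delta\log(e/\delta)\big).\tag{C.1}$$

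We claim that $\kappa=10\Delta$. Suppose not. Since $Q$ is even and has degree at most $2\Delta$, equality holds in the definition of $\kappa$ at some $y_*\ge0$.

*Case $y_*\ge1$.* Chebyshev's bound from $[-\frac12,\frac12]$ gives
$$\kappa\log\big(\tfrac23(1+y_*)\big)\le2\Delta\log(4y_*).$$
Since $4y\le(\frac23(1+y))^5$ for $y\ge1$, this forces $\kappa\le10\Delta$, a contradiction.

*Case $y_*<1$.* Consider the points $y_j=(n/j)^{\alpha/2}$ for $n<j\le n^3\Delta^2$. Their relative gaps are $O(1/n)$, and the smallest of them is at most $1/(n\Delta)$. So one of them lies within $\delta=C\omega(y_*)/n$ of $y_*$.

By hypothesis, $\log|Q|\le AL$ on a disc about this $y_j$ of radius $\delta_0=M^{-C}<\delta$. By (C.1), $\log|Q|\le AL+\kappa\omega(y_*)(1+CL/n)$ on the concentric disc of radius $2\delta$. Apply Hadamard's three-circles theorem with radii $\delta_0,\delta,2\delta$. The inner circle has weight $\log2/\log(2\delta/\delta_0)\ge c/L$, so
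$$AL+\kappa\omega(y_*)=\log|Q(y_*)|\le AL+\kappa\omega(y_*)(1-c/L)(1+CL/n).$$
This is impossible because $n\ge L^3$. The claim is proved.

Now apply (C.1) with $y=0$ and $\delta=2/\Delta$. It shows that $|q(x)|\le M^C$ for $|x|\le4x_0$, where $x_0=\eta_n/\Delta^2=W_0^{-\alpha}$. So a Taylor polynomial of $q$ of degree $m'=O(L)$ approximates $q$ within $1/4$ on $[0,x_0]$.

That polynomial equals $1$ at the origin. By (M1), $|q|\ge1/4$ on a subinterval of $[0,x_0]$ of length $x_0/(4m'^2)$. The upper half of this subinterval lies in $[x_0/(8m'^2),x_0]$. It contains at least $W_0/(8\alpha m'^2)-1$ eigenvalues, with indices in the stated range. ∎

### C.3 From Accuracy to a Bounded Polynomial

Fix a prescribed schedule. We may assume $E_g\le1$.

Let $\Phi(\beta)$ be the output of (3) when $f$ is replaced by $1$ and each $S_k$ by a scalar $\beta_k$. This is a polynomial of degree at most $T$, with $\Phi(0)=0$. Each product of operators occurring in $F$ involves distinct members, so its factors are independent. Writing $b_{kj}=\mathbb E(S_k)_{jj}$, we obtain
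$$\mathbb EF_j=a_jf_j,\qquad a_j=\Phi\big((b_{kj})_k\big).$$

Take $n$, $m$ and the polynomials $p_k$ from Lemma C.1, with $A$ to be chosen. Put $\Delta=Tm$ and
$$q(x)=1-\Phi\big((p_k(x))_k\big).$$
Fix $n<j\le n^3\Delta^2$ and $|x-\eta_j|\le M^{-A-1}\eta_j$. Define the independent complex weights
$$\mathcal L_k=1+\big(p_k(x)-b_{kj}\big)\frac{(S_k)_{jj}-b_{kj}}{\operatorname{Var}(S_k)_{jj}} .$$
They satisfy $\mathbb E\mathcal L_k=1$ and, by Lemma C.1, $\mathbb E|\mathcal L_k|^2\le1+8N_kM^{-2A}$.

By the sign symmetry noted after (A.1), row $j$ of $\mathbb E[\mathcal L_kS_k]$ is $p_k(x)$ times the $j$th coordinate vector. Independence then gives
$$\mathbb E\Big[(F_j-f_j)\Big(\prod_k\mathcal L_k-1\Big)\Big]=\big(1-q(x)-a_j\big)f_j .$$
By Cauchy–Schwarz, the left side has modulus at most $(e^{8M^{1-2A}}-1)^{1/2}$. In our range $j\le M^{10}$, so $|f_j|\ge M^{-C}$ with $C$ independent of $A$. A sufficiently large fixed $A$ therefore gives
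$$|q(x)-(1-a_j)|\le1/16.$$
Also $|1-a_j|\le1/|f_j|\le M^C$, so Lemma C.2 applies to $q$. We conclude that $|1-a_j|\ge3/16$ on a set $\mathcal J\subset[W_0,CL^2W_0]$ of at least $cW_0/L^2$ indices, where $W_0\le L^CNT^{2/\alpha}$.

### C.4 Bias and Variance

The bias on $\mathcal J$ gives
$$E_g\ge\sum_{j\in\mathcal J}(1-a_j)^2f_j^2\ge L^{-C}(NT^{2/\alpha})^{-2\alpha r}.$$

For the second term we may assume $|1-a_1|\le1/16$, since otherwise $E_g\gtrsim1$. Then $|a_1-a_j|\ge1/8$ for $j\in\mathcal J$.

Let $O_\varphi$ be the rotation by angle $\varphi$ in the plane of coordinates $1$ and $j$. Apply it to every feature, keeping $f$ and the schedule fixed. Each $S_k$ is conjugated by $O_\varphi$, so $\mathbb EF$ becomes $O_\varphi\operatorname{diag}(a_i)O_\varphi^\top f$. At $\varphi=0$, the $j$th coordinate of this vector has derivative $\pm(a_1-a_j)f_1$.

The Fisher information about $\varphi$ in one feature is $(\eta_1-\eta_j)^2/(\eta_1\eta_j)\le1/\eta_j$. There are at most $M$ features, and $F$ is bounded. The Cramér–Rao inequality therefore gives
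$$\operatorname{Var}F_j\ge(a_1-a_j)^2f_1^2\,\eta_j/M.$$
Summing over $\mathcal J$ yields $E_g\ge L^{-C}(NT^{2/\alpha})^{1-\alpha}/M$. This proves the theorem when $T^{2/\alpha}\le K$.

In all cases, $F$ lies in the span of at most $M$ independent features. Its risk is therefore at least that of one ridgeless member of width $M$. Applying what we have proved to a $(1,M,1)$ ensemble gives
$$E_g\ge L^{-C}(M^{-2\alpha r}+M^{-\alpha}),\tag{C.2}$$
which covers the remaining case. ∎

## Appendix D. Proof of Theorem 4.2

The bound (C.2) holds for any choice of coefficients. It therefore suffices to prove $E_g\ge L^{-C}(NT^{2/\alpha})^{-2\alpha r}$.

The feature distribution is invariant under coordinate sign changes. By transporting the schedule along such changes, we may give the $f_j$ independent random signs without changing the risk. The schedule may then depend on these signs.

Let $n=N\lceil L^5\rceil$ and $\Delta=\lceil C_1TL\rceil$, with $C_1$ a large constant. Then $K\Delta^4/n\lesssim1/L$. Let $\mathcal I=(n,2^in]$, where $i$ is the least integer with $2^in\ge n^3\Delta^2$. A subscript $\mathcal I$ denotes restriction to these coordinates.

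**Expansion by degree.** For each member write $G=G_0+Y$, where now
$$Y=\sum_{j\in\mathcal I}\eta_j(z_jz_j^\top-I),\qquad\zeta=\sum_{j\in\mathcal I}\eta_j.$$
Then $G_0\succeq\zeta I$, and $G_0$ does not involve that member's block $Z_{\mathcal I}$. By (G3), with probability $1-o(1)$, every member has $\|Y\|\le\zeta/4$.

Suppressing the member index, set $u^{(0)}=c_{k0}f$, $v^{(0)}=0$ and $g^{(0)}=0$. For $d\ge1$, define
$$G_0v^{(d)}=\Psi u^{(d-1)}-Yv^{(d-1)},\qquad g^{(d)}=\Psi^\top v^{(d)},\qquad u^{(d)}=\sum_lc_{kl}\,g_l^{(d)}.\tag{D.1}$$
On the event above, $\|G_0^{-1/2}\Psi\|^2\le5/4$ and $\|G_0^{-1/2}YG_0^{-1/2}\|\le1/4$. Consequently
$$\sum_d2^d\|g^{(d)}\|\le5\sum_d2^d\|u^{(d)}\|.$$
Summing (D.1) over $d$ recovers the actual members. With $F^{(d)}=\sum_kw_kg_k^{(d)}$, induction over rounds gives $\sum_d2^d\|F^{(d)}\|\le M^{CT}$. By choosing $C_1$, we can therefore make $\|F-\sum_{d\le\Delta}F^{(d)}\|$ smaller than any fixed power of $1/M$.

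**Gaussian conditioning.** Process the members in order of rounds. For the current member, condition on the signs, on all previously processed members, and on its own columns outside $\mathcal I$.

The recursion (D.1) accesses $Z_{\mathcal I}$ only through the alternating products $Z_{\mathcal I}x^{(d)}$ and $Z_{\mathcal I}^\top v^{(d)}$, where
$$x^{(d)}=\Sigma^{1/2}(u^{(d-1)}-g^{(d-1)})_{\mathcal I}.$$
Let $\Pi$ project onto the span of $x^{(1)},\dots,x^{(d)}$, and let $\Pi'$ project onto the span of $v^{(1)},\dots,v^{(d-1)}$. Given the products revealed before $Z_{\mathcal I}^\top v^{(d)}$, the matrix $(I-\Pi')Z_{\mathcal I}(I-\Pi)$ is distributed as the same compression of a fresh Gaussian matrix.

Hence $Z_{\mathcal I}^\top v^{(d)}$ is a linear combination of the earlier vectors $Z_{\mathcal I}^\top v^{(d')}$, a vector in the range of $\Pi$, and $(I-\Pi)\xi^{(d)}$. Here $\xi^{(d)}$ is a standard Gaussian vector, defined on an enlarged probability space, and independent of everything revealed before it.

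The vectors $\xi_k^{(d)}$, for $k\le K$ and $d\le\Delta$, are thus jointly independent of the signs. Since $g^{(d)}_{\mathcal I}=\Sigma^{1/2}Z_{\mathcal I}^\top v^{(d)}$, induction on $d$ gives
$$g^{(d)}_{k,\mathcal I}\in\operatorname{span}\{\Sigma^if_{\mathcal I}:1\le i\le d\}+\operatorname{span}\{\Sigma^{i+1/2}\xi_l^{(d')}:0\le i<d,\ l\le K,\ d'\le\Delta\}.$$
Let $\mathcal U$ be the second span with $d=\Delta$. It is independent of the signs and has dimension at most $K\Delta^2$. Up to the truncation error, $(f-F)_{\mathcal I}$ lies in $q(\Sigma)f_{\mathcal I}+\mathcal U$ for some polynomial $q$ of degree at most $\Delta$ with $q(0)=1$.

**The subspace $\mathcal U$ does not help.** On polynomials of degree at most $\Delta$, define the deterministic norm $\|q\|_*^2=\sum_{j\in\mathcal I}f_j^2q(\eta_j)^2$. Apply (M1) on a dyadic block $(n',2n']$ of $\mathcal I$. It shows that $|q(\eta_j)|$ is at least half the maximum of $|q|$ on $[\eta_{2n'},\eta_{n'}]$ for at least $cn'/\Delta^2$ indices of the block. Hence, for $j$ in that block,
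$$f_j^2\max_{[\eta_{2n'},\eta_{n'}]}q^2\lesssim\frac{\Delta^2}{n}\|q\|_*^2.\tag{D.2}$$
Let $q_0,\dots,q_\Delta$ be an orthonormal basis for this norm, and let $\Pi_{\mathcal U}$ project onto $\mathcal U$. Averaging over the signs and using (D.2),
$$\mathbb E\sum_i\|\Pi_{\mathcal U}q_i(\Sigma)f_{\mathcal I}\|^2=\mathbb E\sum_{j\in\mathcal I}(\Pi_{\mathcal U})_{jj}f_j^2\sum_iq_i(\eta_j)^2\lesssim\frac{K\Delta^4}{n}\lesssim\frac1L .$$
So with probability $1-o(1)$, every $q$ of degree at most $\Delta$ satisfies $\operatorname{dist}(q(\Sigma)f_{\mathcal I},\mathcal U)\ge\frac12\|q\|_*$.

Finally, suppose $q(0)=1$ and $\|q\|_*\le1$. Then (D.2) and (M2) verify the hypothesis of Lemma C.2. That lemma gives $\|q\|_*^2\ge L^{-C}(NT^{2/\alpha})^{-2\alpha r}$. The truncation error can be made much smaller than this, which proves the theorem. ∎

## Appendix E. Derivation of the Scaling Laws

### E.1 Proof of Theorem 5.1

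The lower bound is Theorem 4.1. For the upper bound, put $m=\lceil r\rceil$, $V=W/L^7$, $\mu=V^{-\alpha}$ and $\Lambda=(V/N)^\alpha$. The assumption on $T$ ensures $V\ge2N$.

For $i=1,\dots,m$, build an independent momentum ensemble $F_i$ with $\lfloor K/m\rfloor$ members, $\lfloor T/m\rfloor$ rounds and imitated width $i^{1/\alpha}V$. Theorem 3.1 applies to each, with $\Lambda$ replaced by $i\Lambda$ and with the same $\nu_j$. Take $A$ large enough that its additive errors are below $M^{-2\alpha r}$.

By partial fractions, there are constants $\beta_i$ with
$$\sum_{i=1}^m\frac{\beta_i}{1+ix}=\prod_{i=1}^m\frac1{1+ix},\qquad\sum_i\beta_i=1.$$
Set $F=\sum_i\beta_iF_i$. Apart from the additive errors, its mean residual in mode $j$ is $f_j\prod_i(1+i\Lambda\nu_j)^{-1}$. The squared bias is therefore at most
$$C\sum_jj^{-1-2\alpha r}\min\{1,(j/V)^{2\alpha m}\}\lesssim LV^{-2\alpha r}.$$
Also
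$$J_\mu(f)\le\sum_jf_j^2\min\{1,(j/V)^\alpha\}\lesssim L(V^{-2\alpha r}+V^{-\alpha}).$$
So the variance is at most $CL^4(V^{-2\alpha r}+V^{1-\alpha}/M)$. Adding the two bounds completes the proof. ∎

### E.2 Proof of Theorem 5.3

Let $\mathcal X$ map a function to its vector of training values divided by $\sqrt P$. Put $\hat\Sigma=\mathcal X\Sigma\mathcal X^\top$, with eigenvalues $\hat\eta_1\ge\dots\ge\hat\eta_P$. Let $\mathcal E$ be the event that
$$\hat\eta_j\lesssim j^{-\alpha}\ \ (j\le P),\qquad\hat\eta_P\gtrsim P^{-\alpha},\qquad\|\Sigma^{1/2}v\|^2\lesssim\|\mathcal X\Sigma^{1/2}v\|^2+P^{-\alpha}\|v\|^2\ \ \text{for all }v.$$
The first property follows from (G1) applied to the columns with index at least $j$. The second follows from (G2) applied to the first $4P$ columns. The third is (B.1) with $P$ in place of $N$. So $\mathcal E$ has the stated probability, and we work on it from now on.

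Let $\mathcal K=\Sigma\mathcal X^\top\hat\Sigma^{-1}$ be the kernel interpolation operator, and let $\Pi$ project onto the kernel of $\mathcal X\Sigma^{1/2}$. The last two properties give $\|\mathcal K\|\lesssim1$ and $\|\Sigma^{1/2}\Pi\|^2\lesssim P^{-\alpha}$. Hence $\Sigma_\perp=\Sigma^{1/2}\Pi\Sigma^{1/2}\preceq\Sigma$ satisfies
$$\operatorname{tr}\Sigma_\perp\lesssim\sum_j\min\{P^{-\alpha},\eta_j\}\lesssim P^{1-\alpha}.$$

Given the inputs, each feature decomposes as $\psi=\mathcal K\mathcal X\psi+\psi_\perp$. The parts $\mathcal X\psi\sim\mathcal N(0,\hat\Sigma)$ and $\psi_\perp\sim\mathcal N(0,\Sigma_\perp)$ are independent, and training sees only the first. Thus $F=\mathcal K\hat F+F_\perp$. Here $\hat F$ is the momentum ensemble for the spectrum $\hat\eta_j$, with the normalized label vector $y$ as its target.

Let $f^{\le}=\Sigma^{1/2}\bar w$ be the part of $f$ in modes $j\le V$. Since $r\le1/2$,
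$$\mu\|\bar w\|^2\lesssim LV^{-2\alpha r},\qquad\|f-f^{\le}\|^2\lesssim V^{-2\alpha r}.$$
We bound the terms of
$$F-f=\mathcal K(\hat F-\mathcal Xf^{\le})-\Sigma^{1/2}\Pi\bar w+(f^{\le}-f)+F_\perp .$$

**The two middle terms.** Because $P^{-\alpha}\le\mu$, both have squared norm at most $CLV^{-2\alpha r}$.

**The first term.** The vector $y$ is the sum of $\mathcal Xf^{\le}$, $\mathcal X(f-f^{\le})$ and noise with covariance $\sigma^2I/P$. We use three facts:
$$\langle\mathcal Xf^{\le},\hat\Sigma^{-1}\mathcal Xf^{\le}\rangle\le\|\bar w\|^2,\qquad\mathbb E\|\mathcal X(f-f^{\le})\|^2=\|f-f^{\le}\|^2,\qquad\sum_j\min\{1,\hat\eta_j/\mu\}\lesssim V.$$
Let $\hat a$ be the mean filter in Theorem 3.1. Its eigenvalues lie in $[0,1]$ and satisfy $\hat a_j\lesssim\hat\eta_j/\mu$ and $1-\hat a_j\lesssim\mu/\hat\eta_j$. Treating the three parts of $y$ separately gives
$$\mathbb E\,\mathbf 1_{\mathcal E}\big[\|\hat ay-\mathcal Xf^{\le}\|^2+J_\mu(y)\big]\lesssim LV^{-2\alpha r}+\sigma^2V/P.\tag{E.1}$$
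Theorem 3.1 then bounds the first term as required. Its additive error has expectation at most $CM^{-\alpha}\le CV^{-2\alpha r}$.

**The last term.** Its conditional mean square is $\operatorname{tr}\Sigma_\perp$ times the squared norm of the vector of all feature coefficients in $F$.

A member fitted to $u$ has a coefficient vector of squared norm $\langle u,S(I-S)u\rangle/(N\lambda)$. By Jensen's inequality and Lemma B.1,
$$\mathbb ES(I-S)\preceq\operatorname{diag}\big(b_j(1-b_j)\big)\preceq CD.$$
Parseval's identity gives $\sum_sw_s^2\rho^{-s}\lesssim\varepsilon$. Using (B.5), the expected squared norm of all coefficients, given the data, is at most
$$\frac{C\Lambda^2}{n_0\lambda}\sum_{t<T}w_{T-1-t}^2e_t\lesssim\frac{L\,J_\mu(y)}{M\mu}+M^{-\alpha}\|y\|^2 .$$
Multiply by $\operatorname{tr}\Sigma_\perp\lesssim P^{1-\alpha}\le V\mu$ and apply (E.1). This bounds the last term and completes the proof. ∎
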